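\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}


\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}
\title{\textbf{The optimal block RIP bound for block-sparse compressed sensing with an unknown partition}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Suppose that a matrix satisfies the block RIP of order $ts$, and that a signal is block $s$-sparse, over a partition into blocks of length at most $d$ which is not disclosed to the decoder. We ask how large the block RIP constant may be if recovery is to remain possible by any method. Put $\tau=(t-1)/d$. For $1/3\le\tau<1$ the answer is exactly $(1+\tau)/(3-\tau)$, and it is attained by ordinary $l_p$ minimization with $p=2(1-\tau)/(1+\tau)$. If $t,d\ge2$, no other exponent attains it for large $s$. For $\tau<1/3$ the answer is $\sqrt{\tau/(1+\tau)}$, attained by $l_1$ minimization, under an explicit condition which covers all $t\ge4$. For the remaining parameters we determine the limit of the threshold as $s\to\infty$. We also treat block lengths confined to an interval. An uncertainty of one unit in the lengths already lowers the threshold for $\delta_{2s}$ from $1$ to $3/5$.

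{\bf Keywords.}~~Compressed sensing; block restricted isometry property; unknown block partition; $l_p$ minimization; optimal decoder.
\end{quote}

\section{Introduction}
\label{sec.1}

In imaging, channel estimation and multi-response regression, the nonzero entries of a signal often come in clusters. The task is to reconstruct such a signal $x\in\R^N$ from
\[
y=\Phi x+e,
\]
where $\Phi\in\R^{n\times N}$ is known, $n<N$, and $e$ is noise. Clusters are described by a partition $\I=\{d_1,\dots,d_M\}$, which cuts $x$ into consecutive blocks $x[1],\dots,x[M]$ of lengths $d_1,\dots,d_M$. A vector with at most $s$ nonzero blocks is block $s$-sparse over $\I$. When $\I$ is available, a standard decoder is the mixed $l_2/l_p$ minimization, $0<p\le1$,
\begin{equation}\label{eq.mixed}
\min_{z\in\R^N}\ \|z\|_{2,p}^p:=\sum_{i=1}^M\|z[i]\|_2^p\quad\mbox{s.t.}\quad y-\Phi z\in\mathcal B,
\end{equation}
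with $\mathcal B=\mathcal B^{l_2}(\varepsilon)=\{e:\|e\|_2\le\varepsilon\}$ or $\mathcal B=\mathcal B^{DS}(\varepsilon)=\{e:\|\Phi^\top e\|_\infty\le\varepsilon\}$. Its analysis rests on a notion of Eldar and Mishali.

\begin{definition}(Block RIP \cite{EM})
The block RIP constant $\delta_{k|\I}=\delta_{k|\I}(\Phi)$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|z\|_2^2\le\|\Phi z\|_2^2\le(1+\delta)\|z\|_2^2
\]
for every $z$ that is block $k$-sparse over $\I$.
\end{definition}

For $p=1$, the sharp conditions $\delta_{ts}<\sqrt{(t-1)/t}$ for $t\ge4/3$ \cite{CZ} and $\delta_{ts}<t/(4-t)$ for $t<4/3$ \cite{ZL18} were carried over to blocks in \cite{LC,HWW}. For $p<1$, Huang, Liu, Hou and Wang \cite{HLHW} extended the scalar results of Zhang and Li \cite{ZL19} and of Chen and Wan \cite{CW}. They proved that (\ref{eq.mixed}) recovers block $s$-sparse signals if $\delta_{ts|\I}<\phi(t,p)$ for some $1<t\le2$, where
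\begin{equation}\label{eq.phi}
\phi(t,p)=\frac{\mu}{\frac{2-p}{t-1}-\mu},\qquad \frac p2\mu^{2/p}+\mu=\frac{2-p}{2(t-1)},\quad\mu>0 .
\end{equation}

Our question comes from the algorithm in \cite{HLHW}. In order to use a scalar proximity operator, its ADMM iteration replaces $\sum_i\|v[i]\|_2^p$ by $\sum_i\|v[i]\|_p^p$. The latter sum equals $\|v\|_p^p$, so the iteration as printed does not involve $\I$. Its constrained counterpart is the ordinary $l_p$ minimization
\begin{equation}\label{eq.lp}
\min_{z\in\R^N}\ \|z\|_p^p\quad\mbox{s.t.}\quad y-\Phi z\in\mathcal B .
\end{equation}
The hypothesis thus refers to a partition that the decoder never sees. How much of the block RIP can such a decoder use, and is there a better one than (\ref{eq.lp})?

\begin{definition}\label{def.blind}
Let $\CC(d_0,d)$ be the class of partitions, of any total length, whose block lengths lie in $[d_0,d]$. A blind decoder is any map $(\Phi,y)\mapsto\Delta(\Phi,y)\in\R^N$. It may depend on $s,t,d_0,d$, and its running time is unrestricted. It is valid at level $\delta$ if $\Delta(\Phi,\Phi x)=x$ whenever there is an $\I\in\CC(d_0,d)$ such that $\delta_{ts|\I}(\Phi)<\delta$ and $x$ is block $s$-sparse over $\I$. The blind threshold $\delta^*(s,t;d_0,d)$ is the supremum of the levels at which a valid decoder exists. We write $\delta^*(s,t,d)=\delta^*(s,t;1,d)$.
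\end{definition}

If $\I$ is disclosed and $t\ge2$, the corresponding threshold is $1$, since $\delta_{2s|\I}<1$ makes $\Phi$ injective on block $s$-sparse vectors.

Many algorithms have been designed for unknown partitions, including Bayesian methods \cite{ZR} and penalties that optimize over a latent partition \cite{KK,FKY}. Model-based guarantees such as \cite{CIHB} assume near-isometry for all admissible positions of the clusters, whereas here it is assumed over one hidden partition. The closest result we know is due to Ranjan and Vidyasagar \cite{RV}. Put
\[
\tau=\frac{t-1}{d}.
\]
In our notation, they show that if all blocks have length $d$, then $l_1$ minimization recovers block $s$-sparse signals when $\delta_{ts|\I}<\sqrt{\tau/(1+\tau)}$. We are not aware of an earlier converse for blind decoders.

In this paper we compute the blind threshold. Over a wide range of parameters it equals the threshold of (\ref{eq.lp}) for one explicit exponent $p_*$, so that nothing is gained, in the worst case, by trying to learn the partition. When $1/3<\tau<1$ this exponent is less than one, and the threshold exceeds the bound of \cite{RV}. For example, $l_{2/3}$ minimization is an optimal blind decoder for $t=d=2$. When $\tau<1/3$ we determine exactly when the bound of \cite{RV} is optimal among blind decoders for all $s$. The converse comes from reducing every ambiguity between two partitions to one canonical pair of partitions.

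Section \ref{sec.2} contains the notation and the lemmas, and Section \ref{sec.3} states the results. Section \ref{sec.4} illustrates them numerically. The proofs are in Section \ref{sec.5}, and Section \ref{sec.6} concludes.

\section{Preliminaries}
\label{sec.2}

Throughout, $s$, $d_0$, $d$ and $ts$ are positive integers and $t>1$, so that $ts\ge2$. When $s\to\infty$, the number $t$ is a fixed rational. For a set $S$ of block indices, $h_S$ agrees with $h$ on these blocks and vanishes elsewhere. The vector $x_{\max(s)}$ keeps the $s$ blocks of $x$ of largest $l_2$ norm, and $x_{-\max(s)}=x-x_{\max(s)}$. The spectral norm of a matrix is denoted by $\|\cdot\|$.

We first express (\ref{eq.phi}) through the function
\[
F_{\tau,p}(w)=\frac{1+\tau w^2}{1+w^{2-p}},\qquad w>0 .
\]

\begin{lemma}\label{lem.1}
Let $\tau,p\in(0,1]$, and let $w_*$ be the positive solution of
\begin{equation}\label{eq.w}
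p\tau w^2+2\tau w^p=2-p .
\end{equation}
Then $F_{\tau,p}'<0$ on $(0,w_*)$ and $F_{\tau,p}'>0$ on $(w_*,\infty)$. The minimum $c=F_{\tau,p}(w_*)$ lies in $(0,1)$ and satisfies
\begin{equation}\label{eq.c}
\Big(1-\frac p2\Big)c=\tau w_*^p,\qquad 1-c=\frac p2\,c\,w_*^{2-p},\qquad \phi(1+\tau,p)=\frac c{2-c}.
\end{equation}
\end{lemma}

\begin{proof}
The derivative has the sign of the increasing function $p\tau w^2+2\tau w^p-(2-p)$. At $w_*$, the quotient $F_{\tau,p}$ equals the quotient of the derivatives of its numerator and denominator. This is the first identity. Inserting it into $1+\tau w_*^2=c+cw_*^{2-p}$ gives the second, and the two show that $0<c<1$. Finally, $\mu=w_*^p$ solves the equation in (\ref{eq.phi}) with $\tau$ in place of $t-1$, which gives the third.
\end{proof}

The argument of \cite{ZL19,HLHW} writes a vector as an average of block $(t-1)s$-sparse vectors and applies the RIP to their differences. This requires $t\le2$, while we need orders up to $t=d+1$. We therefore generate the average by the pivotal sampling method of Deville and Till\'e \cite{DT}, also known as dependent rounding \cite{Sr}.

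\begin{lemma}\label{lem.2}
Let $h\in\R^N$, let $T$ be a set of block indices, and let $\pi_i\in(0,1)$, $i\in T$, satisfy $\sum_i\pi_i\le\ell$ for an integer $\ell$. There is a random block $\ell$-sparse vector $u$, supported on $T$, such that
\[
\E u=h_T,\qquad \E\|u\|_2^2=\sum_{i\in T}\frac{\|h[i]\|_2^2}{\pi_i},
\]
and $\E Q(u-h_T)\ge0$ for every quadratic form $Q$ that is nonnegative on block $2$-sparse vectors.
\end{lemma}

\begin{proof}
We define a martingale in $[0,1]^T$, starting from $X^0=\pi$. If $X^j$ has two non-integer coordinates $i,i'$, let $\zeta=\mathbf 1_i-\mathbf 1_{i'}$. If it has only one, $i$, let $\zeta=\mathbf 1_i$. The line $X^j+\R\zeta$ meets the cube in a segment. Let $X^{j+1}$ be one of its endpoints, with probabilities chosen so that the conditional mean is $X^j$. Once all coordinates are integers, the process stays fixed.

Each move creates a new integer coordinate, so $X=X^{|T|}\in\{0,1\}^T$ and $\E X=\pi$. The sum of the coordinates can change only in the last move, where it is rounded to an adjacent integer. Hence $\sum_iX_i\le\ell$.

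Put $u^j=\sum_iX_i^jh_{\{i\}}/\pi_i$ and $u=u^{|T|}$. The two identities follow from $\E X_i=\E X_i^2=\pi_i$. Since $(u^j)$ is a martingale with block $2$-sparse increments, $\E Q(u-h_T)=\sum_j\E Q(u^{j+1}-u^j)\ge0$.
\end{proof}

The next lemma adapts the averaging argument of \cite{CZ,ZL19}. Write
\[
R(h)=\max\{\langle\Phi z,\Phi h\rangle:\ \|z\|_2\le1,\ z\mbox{ is block $ts$-sparse over }\I\}.
\]

\begin{lemma}\label{lem.3}
Let $0<p\le1$, let $\omega\ge t-1$ be real, and put $\varphi=\phi(1+(t-1)/\omega,p)$. Suppose that $\delta=\delta_{ts|\I}<\varphi$ and that
\begin{equation}\label{eq.cone}
\|h_{S^c}\|_{2,p}^p\le\omega^{1-p/2}\|h_S\|_{2,p}^p
\end{equation}
for a set $S$ of at most $s$ blocks. Then $\|h\|_2\le4R(h)/(\varphi-\delta)$.
\end{lemma}

\begin{proof}
In this proof $\tau=(t-1)/\omega$, and $w_*,c$ are as in Lemma \ref{lem.1}. Put $r_i=\|h[i]\|_2$. If $h_S=0$, then $h=0$. Otherwise we scale $h$ so that $\sum_{i\in S}r_i^p=s\omega^{p/2}$. By (\ref{eq.cone}) and H\"older's inequality,
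\begin{equation}\label{eq.mass}
\sum_{i\notin S}r_i^p\le s\omega\le\|h_S\|_2^2 .
\end{equation}
For $i\notin S$ let $\pi_i=\min\{1,\tau r_i^p\}$, so that $\sum_{i\notin S}\pi_i\le(t-1)s$. Let $T=\{i\notin S:0<\pi_i<1\}$ and $v=h-h_T$. Take $u$ from Lemma \ref{lem.2} with $\ell=(t-1)s-\#\{i\notin S:\pi_i=1\}$. Then every linear combination of $v$ and $u$ is block $ts$-sparse, and $\E\|u\|_2^2=\tau^{-1}\sum_{i\in T}r_i^{2-p}$. Set
\[
\lambda=\Big(1-\frac p2\Big)c,\qquad g=v+\lambda u,\qquad \bar g=\E g=v+\lambda h_T,\qquad L=\E\|g\|_2^2>0 .
\]

The weighted arithmetic--geometric mean inequality gives
\[
\Big(1-\frac p2\Big)w_*^p\,r_i^{2-2p}\le\frac p2w_*^{2-p}+(1-p)r_i^{2-p},\qquad i\in T.
\]
After multiplication by $cr_i^p$ this reads, by (\ref{eq.c}),
\[
\lambda^2\tau^{-1}r_i^{2-p}\le(1-c)r_i^p+(2\lambda-c)r_i^2 .
\]
We sum over $T$ and use $\sum_{i\in T}r_i^p\le\|v\|_2^2$, which follows from (\ref{eq.mass}). This gives
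\begin{equation}\label{eq.L}
L=\|v\|_2^2+\lambda^2\E\|u\|_2^2\le(2-c)\|v\|_2^2+(2\lambda-c)\|h_T\|_2^2=2\langle\bar g,h\rangle-c\|h\|_2^2 .
\end{equation}
As $\|\bar g\|_2\le\sqrt L$, it follows that $\|h\|_2\le2\sqrt L/c$.

Now let $Q(z,z')=\langle z,z'\rangle-\langle\Phi z,\Phi z'\rangle/(1+\delta)$, $Q(z)=Q(z,z)$ and $\theta=2\delta/(1+\delta)$. The block RIP says that $0\le Q(z)\le\theta\|z\|_2^2$ for block $ts$-sparse $z$. By Lemma \ref{lem.2}, $V=\E Q(u-h_T)\ge0$. Since $|\lambda-c|=pc/2\le\lambda$, we obtain
\begin{align*}
0&\le\E Q\big(g-c(v+u)\big)=Q(\bar g-ch)+(\lambda-c)^2V\\
&\le Q(\bar g-ch)+\lambda^2V=\E Q(g)-2cQ(\bar g,h)+c^2Q(h)\\
&\le\theta L-c\big(2\langle\bar g,h\rangle-c\|h\|_2^2\big)+\frac{2c}{1+\delta}\E\langle\Phi g,\Phi h\rangle\\
&\le-(c-\theta)L+\frac{2c}{1+\delta}\sqrt L\,R(h),
\end{align*}
where the last step uses (\ref{eq.L}). From $c=2\varphi/(1+\varphi)$ we get $(1+\delta)(c-\theta)=2(\varphi-\delta)/(1+\varphi)\ge\varphi-\delta$. Hence $\sqrt L\le2cR(h)/(\varphi-\delta)$, and the claim follows.
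\end{proof}

We turn to the tool for the converse. For a positive integer $D$, split the coordinates of $\R^{2sD}$ into a first and a second half, and split each half into $s$ consecutive \emph{long blocks} of length $D$. The \emph{canonical pair} of partitions is
\[
\I_D=\{\underbrace{D,\dots,D}_{s},\underbrace{1,\dots,1}_{sD}\},\qquad
\J_D=\{\underbrace{1,\dots,1}_{sD},\underbrace{D,\dots,D}_{s}\}.
\]
Let $f_1,f_2$ be the indicator vectors of the two halves, normalized in $l_2$. Let $\Sigma$ be the set of vectors that are block $ts$-sparse over $\I_D$ or over $\J_D$. Define
\begin{equation}\label{eq.gamma}
\gamma(s,t,D)=\min_{G\succeq0,\ Gf_1=Gf_2}\ \ \max_{z\in\Sigma,\ \|z\|_2=1}|z^\top Gz-1| .
\end{equation}
The choice $G=0$ shows that $\gamma\le1$. The minimum is attained, since the objective bounds the diagonal of $G$.

Let $\Gamma$ be the group of coordinate permutations that map long blocks to long blocks and either preserve or exchange the halves. It is transitive, preserves $\Sigma$, and maps $f_1-f_2$ to $\pm(f_1-f_2)$. By convexity, (\ref{eq.gamma}) has a $\Gamma$-invariant minimizer.

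\begin{lemma}\label{lem.4}
Suppose that $d_0=1$ or $d_0<d$, and put $D=1+\lceil(d-1)/d_0\rceil$. Then
\[
\delta^*(s,t;d_0,d)=\gamma(s,t,D).
\]
In particular, $\delta^*(s,t,d)=\gamma(s,t,d)$.
\end{lemma}

\begin{proof}
\emph{Lower bound.} Let $x\ne x'$ be block $s$-sparse over $\I,\J\in\CC(d_0,d)$ respectively, with $\Phi x=\Phi x'$. Put $\delta=\max\{\delta_{ts|\I},\delta_{ts|\J}\}$. We show that $\delta\ge\gamma$. It then follows that at level $\gamma$ each pair $(\Phi,y)$ has at most one admissible signal, and the decoder that returns this signal is valid.

Scale $h=x-x'$ so that $\|h\|_2^2=2sD$. A \emph{cell} is a nonempty intersection of a block of $\I$ with a block of $\J$. An interval of length at most $d$ meets at most $D$ blocks of either partition, so every block consists of at most $D$ cells. Assign the cells of the $i$th nonzero block of $x$ to distinct positions in the $i$th long block of the first half. Then assign the still unassigned cells of the $j$th nonzero block of $x'$ to distinct positions in the $j$th long block of the second half. The assigned cells cover the support of $h$.

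Define $Z\in\R^{N\times2sD}$ as follows. The column at an occupied position is the restriction of $h$ to its cell, with sign $+$ in the first half and $-$ in the second. The other columns are zero. Then $Z(f_1-f_2)=h/\sqrt{sD}$, and $W=Z^\top Z$ is diagonal with trace $2sD$. Moreover, $Z$ maps vectors supported on one block of $\I_D$ to vectors supported on one block of $\I$, and likewise for $\J_D$ and $\J$. Hence $G=Z^\top\Phi^\top\Phi Z$ satisfies
\[
G\succeq0,\qquad Gf_1=Gf_2,\qquad (1-\delta)z^\top Wz\le z^\top Gz\le(1+\delta)z^\top Wz\quad(z\in\Sigma).
\]
These relations survive when $G$ and $W$ are averaged over conjugation by $\Gamma$. By transitivity, the average of $W$ is the identity. Thus $\gamma\le\delta$.

\emph{Upper bound.} We embed the canonical pair into $\CC(d_0,d)$. Let the partition $\mathcal A$ consist of $d_0-1$ blocks of length $d_0+1$, then a distinguished block of length $d$, and then as few blocks of length $d_0+1$ as make the total length divisible by $d_0$. Let $\mathcal A'$ cut the same interval into blocks of length $d_0$. Both lie in $\CC(d_0,d)$. The distinguished block starts at position $d_0^2$, which is the last position of a block of $\mathcal A'$. It therefore meets exactly $D$ blocks of $\mathcal A'$. Mark one coordinate in each of these $D$ intersections.

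Concatenate $2s$ such intervals. Let $\I$ be $\mathcal A$ on the first $s$ intervals and $\mathcal A'$ on the others, and define $\J$ with the roles reversed. On the marked coordinates, $\I$ and $\J$ induce $\I_D$ and $\J_D$. Take the direct sum of a minimizer of (\ref{eq.gamma}) on the marked coordinates and the identity on the rest. This matrix is positive semidefinite and singular, so it equals $\Phi^\top\Phi$ for some $\Phi$ with $N-1$ rows. Both $\delta_{ts|\I}$ and $\delta_{ts|\J}$ are at most $\gamma$. The vectors $f_1\ne f_2$, extended by zero, are block $s$-sparse over $\I$ and $\J$ respectively, and $\Phi f_1=\Phi f_2$. So no decoder is valid at a level above $\gamma$.
\end{proof}

\section{Main Results}
\label{sec.3}

From now on $\tau=(t-1)/d$. The first theorem shows that the condition of \cite{HLHW} remains sufficient for the blind decoder (\ref{eq.lp}) once $t-1$ is divided by $d$.

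\begin{theorem}\label{the.1}
Let $\I\in\CC(1,d)$, $1<t\le d+1$, $0<p\le1$ and $\varphi=\phi(1+\tau,p)$. Suppose that $\delta_{ts|\I}<\varphi$. Let $y=\Phi x+e$ with $x\in\R^N$, and let $\hat x$ be any minimizer of (\ref{eq.lp}).

(i) If $\mathcal B=\mathcal B^{l_2}(\varepsilon)$ and $\varepsilon\ge\|e\|_2+\|\Phi\|\,\|x_{-\max(s)}\|_2$, then
\[
\|\hat x-x\|_2\le\frac{8\sqrt2\,\varepsilon}{\varphi-\delta_{ts|\I}}+\|x_{-\max(s)}\|_2 .
\]

(ii) If $\mathcal B=\mathcal B^{DS}(\varepsilon)$ and $\varepsilon\ge\|\Phi^\top e\|_\infty+\|\Phi\|^2\|x_{-\max(s)}\|_2$, then
\[
\|\hat x-x\|_2\le\frac{8\sqrt{tsd}\,\varepsilon}{\varphi-\delta_{ts|\I}}+\|x_{-\max(s)}\|_2 .
\]
In particular, every block $s$-sparse $x$ is the unique minimizer of $\|z\|_p^p$ subject to $\Phi z=\Phi x$.
\end{theorem}

\begin{remark}
For $d=1$ this is the condition of \cite{CW}. For $p=1$ and blocks of equal length it is the condition of \cite{RV}.
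\end{remark}

For $0<\tau<1$ define
\[
p_*=\min\Big\{1,\frac{2(1-\tau)}{1+\tau}\Big\},\qquad
\Theta(\tau)=\begin{cases}\sqrt{\dfrac{\tau}{1+\tau}},&0<\tau\le\frac13,\\[3mm] \dfrac{1+\tau}{3-\tau},&\frac13\le\tau<1.\end{cases}
\]
The central result compares $l_{p_*}$ minimization with all other blind decoders.

\begin{theorem}\label{the.2}
If $\tau\ge1$, then $\delta^*(s,t,d)=1$. If $\tau<1$, then $l_{p_*}$ minimization with $\mathcal B=\{0\}$ is valid at level $\Theta(\tau)$. Moreover,
\[
\delta^*(s,t,d)=\Theta(\tau)
\]
in each of the following cases:

(a) $1/3\le\tau<1$;

(b) $\tau<1/3$ and $t\,(1-\Theta(\tau))\ge2-1/s$.
\end{theorem}

\begin{remark}
For $\tau<1/3$, the inequality in (b) holds for every $s$ if $t\ge4$, and more generally if $t>2$ and $d\ge4(t-1)^2/(t-2)^2$. It also holds if $t=2$ and $d\ge4s^2-1$. In these cases a linear program is optimal among all blind decoders, whatever their running time.
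\end{remark}

When $s=1$ and $\tau<1/3$, the inequality in (b) is automatic, because $t\ge2$ and $\Theta(\tau)<1/2$. This gives the best constant that does not depend on $s$.

\begin{corollary}\label{cor.1}
For all integers $2\le t\le d$ we have $\min_s\delta^*(s,t,d)=\Theta((t-1)/d)$. In particular, the largest $\delta$ such that $\delta_{2s|\I}<\delta$ permits blind recovery for every $s$ is
\[
\frac35\quad\mbox{if }d=2,\qquad\qquad\frac1{\sqrt{d+1}}\quad\mbox{if }d\ge3 .
\]
These values are attained by $l_{2/3}$ and $l_1$ minimization respectively.
\end{corollary}

\begin{remark}
The converse holds even if the decoder is told that the partition is one of two given ones, which differ only in the order of their blocks. It also holds with $n/N$ arbitrarily small. To see this, replace $\Phi$ by $\mathrm{diag}(\Phi,\Phi')$, where $\Phi'$ is a wide Gaussian matrix with a small ordinary RIP constant of order $ts$ \cite{BDDW}, and regard the new coordinates as blocks of length one.
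\end{remark}

The next theorem covers all $t$ and $d$ when $s$ is large. For $a,b\ge0$ let
\[
H_{a,b}(\alpha,\beta)=\begin{pmatrix}a+(b-a)\alpha&b\sqrt{\alpha\beta}\\ b\sqrt{\alpha\beta}&a+(b-a)\beta\end{pmatrix},\qquad
\mathcal P=\{(\alpha,\beta)\in[0,1]^2:\alpha+d\beta\le t\},
\]
and consider the convex problem in two variables
\begin{equation}\label{eq.Psi}
\Psi(t,d)=\min_{a,b\ge0}\ \max_{(\alpha,\beta)\in\mathcal P}\|H_{a,b}(\alpha,\beta)-I\| .
\end{equation}
The minimum is attained, since $H_{a,b}(1,0)=\mathrm{diag}(b,a)$.

\begin{theorem}\label{the.3}
We have $\delta^*(s,t,d)\le\Psi(t,d)$ for every $s$, and
\[
\lim_{s\to\infty}\delta^*(s,t,d)=\Psi(t,d).
\]
Let $\tau<1$. Then $\Psi(t,d)\ge\Theta(\tau)$, with equality if and only if $\tau\ge1/3$ or $t(1-\Theta(\tau))\ge2$. If also $t\ge2$, then
\begin{equation}\label{eq.sand}
\Psi(t,d)\le\min\Big\{\sqrt\tau,\ \frac{1+\tau}{3-\tau}\Big\}.
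\end{equation}
\end{theorem}

\begin{remark}
Some restriction in Theorem \ref{the.2}(b) is therefore necessary. However, for $t\ge2$ and $\tau<1/3$, no blind decoder improves on the level of $l_1$ minimization by more than the factor $\sqrt{1+(t-1)/d}$.
\end{remark}

The canonical pair contains blocks of length one. The loss persists when short blocks are excluded.

\begin{theorem}\label{the.4}
For $1\le d_0<d$,
\[
\delta^*(s,t;d_0,d)=\delta^*\Big(s,t,\,1+\Big\lceil\frac{d-1}{d_0}\Big\rceil\Big).
\]
In particular, $\delta^*(s,2;d_0,d_0+1)=3/5$ for all $s$ and $d_0$.
\end{theorem}

Finally, we show that the exponent $p_*$ is forced. For $2\le t\le d+1$ and $0<p\le1$, put $\kappa=d^{1-p/2}$ and
\[
\psi(t,p,d)=\begin{cases}\phi(1+\tau,p),&t(2+p\kappa)\ge2+2\kappa,\\[1mm] \dfrac{t}{2+2\kappa-t},&t(2+p\kappa)<2+2\kappa.\end{cases}
\]

\begin{theorem}\label{the.5}
Let $2\le t\le d+1$. Then Theorem \ref{the.1} holds with $\varphi=\psi(t,p,d)$. Conversely, let $\delta>\psi(t,p,d)$ and let $s$ be sufficiently large. Then there are a partition $\I$ into blocks of length $d$, a matrix $\Phi$ with $\delta_{ts|\I}<\delta$, and a block $s$-sparse $x$ that does not minimize $\|z\|_p^p$ subject to $\Phi z=\Phi x$. If $t<d+1$, then
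\[
\psi(t,p,d)<\Theta(\tau)\qquad\mbox{for every }p\in(0,1]\setminus\{p_*\}.
\]
\end{theorem}

\section{Numerical illustrations}
\label{sec.4}

The smallest instance of Theorem \ref{the.2} with $d>1$ has $s=1$ and $t=d=2$. Let
\[
\Phi=\sqrt{\frac25}\begin{pmatrix}1&1&1&1\\1&-1&1&-1\\1&-1&-1&1\end{pmatrix},\qquad\I=\{2,1,1\},\qquad\J=\{1,1,2\}.
\]
Every $3\times3$ principal submatrix of $\Phi^\top\Phi$ has the eigenvalues $8/5$, $8/5$ and $2/5$. Hence $\delta_{2|\I}=\delta_{2|\J}=3/5$. The signals $(1,1,0,0)^\top$ and $(0,0,1,1)^\top$ have the same measurements. Since $3/5<1/\sqrt2$, mixed $l_2/l_1$ minimization recovers either one when it is given the right partition. No blind decoder recovers both.

Table \ref{tab.1} evaluates the formulas of Section \ref{sec.3} for $t=2$; no simulation is involved. The column $d=1$ gives $\phi(2,p)$, the bound of \cite{HLHW} for the informed decoder (\ref{eq.mixed}) at any block length. In that column a smaller exponent is better, while for $d\ge3$ the order is reversed. For $p=0.4$, the value used in the comparisons of \cite{HLHW}, removing the partition from the decoder changes the bound from $0.887$ to $d^{-0.8}$ for every $d\ge2$.

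\begin{table}[h]
\centering
\begin{tabular}{l|cccccc}
\hline
$d$&1&2&3&4&8&16\\
\hline
$\psi(2,0.4,d)$&0.887&0.574&0.415&0.330&0.189&0.109\\
$\psi(2,2/3,d)$&0.808&\textbf{0.600}&0.475&0.396&0.250&0.157\\
$\psi(2,1,d)$&0.707&0.577&\textbf{0.500}&\textbf{0.447}&\textbf{0.333}&\textbf{0.243}\\
\hline
$\min_s\delta^*(s,2,d)$&1&0.600&0.500&0.447&0.333&0.243\\
upper bound on $\sup_s\delta^*(s,2,d)$&1&0.600&0.500&0.455&0.354&0.250\\
\hline
\end{tabular}
\caption{Bounds on $\delta_{2s|\I}$ for $l_p$ minimization and for the best blind decoder. Bold entries correspond to $p=p_*$. The last row uses (\ref{eq.sand}) for $d\ge2$.}\label{tab.1}
\end{table}

\section{The proofs of Main Results}
\label{sec.5}

\noindent\textbf{Proof of Theorem \ref{the.1}.}
In both cases the assumption on $\varepsilon$ makes $x_{\max(s)}$ feasible for (\ref{eq.lp}). Let $S$ be its block support and $h=\hat x-x_{\max(s)}$. By minimality and the $p$-triangle inequality,
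\[
\|x_{\max(s)}\|_p^p\ge\|\hat x\|_p^p\ge\|x_{\max(s)}\|_p^p-\|h_S\|_p^p+\|h_{S^c}\|_p^p .
\]
A vector $v$ of length at most $d$ satisfies $\|v\|_2^p\le\|v\|_p^p\le d^{1-p/2}\|v\|_2^p$. Therefore
\begin{equation}\label{eq.cone2}
\|h_{S^c}\|_{2,p}^p\le\|h_{S^c}\|_p^p\le\|h_S\|_p^p\le d^{1-p/2}\|h_S\|_{2,p}^p ,
\end{equation}
and Lemma \ref{lem.3} applies with $\omega=d$. In case (i),
\[
R(h)\le\sqrt{1+\delta_{ts|\I}}\,\|\Phi h\|_2\le2\sqrt2\,\varepsilon .
\]
In case (ii), a block $ts$-sparse vector has at most $tsd$ nonzero entries, so
\[
R(h)\le\sqrt{tsd}\,\|\Phi^\top\Phi h\|_\infty\le2\sqrt{tsd}\,\varepsilon .
\]
Both estimates now follow from $\|\hat x-x\|_2\le\|h\|_2+\|x_{-\max(s)}\|_2$.
\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{the.2}.}
We use Lemma \ref{lem.4} with $D=d$. If $\tau\ge1$, then $ts\ge s+sd$, so $f_1-f_2\in\Sigma$ and $\gamma(s,t,d)=1$. Assume from now on that $\tau<1$.

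\emph{Validity.} If $\tau\ge1/3$ and $p=p_*$, then $w_*=1$ solves (\ref{eq.w}). Hence $c=(1+\tau)/2$ and $\phi(1+\tau,p_*)=(1+\tau)/(3-\tau)$. If $p=1$, then $\tau w_*^2+2\tau w_*=1$ and $c=2\tau w_*$, so
\begin{equation}\label{eq.p1}
w_*=\sqrt{1+1/\tau}-1,\qquad\phi(1+\tau,1)=\frac{\tau w_*}{1-\tau w_*}=\frac1{1+w_*}=\sqrt{\frac\tau{1+\tau}} .
\end{equation}
Thus $\phi(1+\tau,p_*)=\Theta(\tau)$ in both ranges. Theorem \ref{the.1} gives validity at this level, and so $\delta^*(s,t,d)\ge\Theta(\tau)$.

\emph{A family of Gram matrices.} For $a,b\ge0$, the matrix
\begin{equation}\label{eq.G}
G_{a,b}=a\,(I-f_1f_1^\top-f_2f_2^\top)+b\,(f_1+f_2)(f_1+f_2)^\top
\end{equation}
is feasible in (\ref{eq.gamma}). It is invariant under the exchange of the halves, so it suffices to examine $\I_d$. Let $K$ be a union of at most $ts$ blocks of $\I_d$, containing a fraction $\alpha$ of the first half and a fraction $\beta$ of the second. Then $\alpha s$ is an integer and $\alpha s+\beta sd\le ts$, so $(\alpha,\beta)\in\mathcal P$.

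The principal submatrix of $G_{a,b}$ on $K$ acts as $H_{a,b}(\alpha,\beta)$ on the span of the normalized indicators of the two parts of $K$. It acts as $aI$ on the orthogonal complement. If a part is empty, then $H_{a,b}(\alpha,\beta)$ is diagonal, and the corresponding row and column are dropped. In all cases, each eigenvalue of the submatrix is $a$ or an eigenvalue of $H_{a,b}(\alpha,\beta)$. Since $H_{a,b}(0,0)=aI$, we conclude that
\begin{equation}\label{eq.up}
\delta^*(s,t,d)\le\Psi(t,d).
\end{equation}
This argument does not use the assumption $\tau<1$.

\emph{Case (a).} Take $a=4/(3-\tau)$ and $b=a/2$. The eigenvalues of $H_{a,b}(\alpha,\beta)$ are then $a$ and $a(1-(\alpha+\beta)/2)$. On $\mathcal P$ we have $\alpha+\beta\le\alpha+(t-\alpha)/d\le1+\tau$. So both eigenvalues lie between
\[
\frac{a(1-\tau)}2=1-\frac{1+\tau}{3-\tau}\qquad\mbox{and}\qquad a=1+\frac{1+\tau}{3-\tau}.
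\]
Hence
\begin{equation}\label{eq.proj}
\Psi(t,d)\le\frac{1+\tau}{3-\tau}\qquad(0<\tau<1),
\end{equation}
which settles (a).

\emph{Case (b).} Write $\delta=\Theta(\tau)\in(0,1/2)$, so that $\tau=\delta^2/(1-\delta^2)$. Take
\begin{equation}\label{eq.ab}
a=\frac1{1-\tau}=\frac{1-\delta^2}{1-2\delta^2},\qquad b=\frac1{1+\tau}=(1-2\delta^2)\,a ,
\end{equation}
and abbreviate $H=H_{a,b}$. For real $\lambda$ and $\nu=1-\lambda/a$,
\begin{equation}\label{eq.det}
a^{-2}\det\big(H(\alpha,\beta)-\lambda I\big)=\nu^2-2\delta^2\nu\,(\alpha+\beta)-(1-4\delta^2)\,\alpha\beta .
\end{equation}
The values $\lambda=1\pm\delta$ correspond to
\[
\nu_+=-\frac{\delta(1-2\delta)}{1-\delta}<0,\qquad\nu_-=\frac{\delta(1+2\delta)}{1+\delta}>0 .
\]
In particular, $1-\delta<a<1+\delta$. At $\lambda=a$ the determinant (\ref{eq.det}) is nonpositive, so $a$ lies between the two eigenvalues of $H(\alpha,\beta)$. Consequently both eigenvalues lie in $[1-\delta,1+\delta]$ if and only if (\ref{eq.det}) is nonnegative at $\nu_+$ and at $\nu_-$.

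We parametrize the line $\alpha+d\beta=t$ by $\alpha=1-\xi$ and $\beta=\tau+\xi/d$. Along it,
\[
\alpha+\beta=1+\tau-\frac{(d-1)\xi}d,\qquad\alpha\beta=\tau-\frac{\xi(t-2+\xi)}d .
\]
Let $\chi_\pm(\xi)$ be the value of (\ref{eq.det}) at $\nu_\pm$ on this line. The matrix $H(1,\tau)$ has trace $2$ and determinant $1-\delta^2$, so $\chi_\pm(0)=0$. Therefore
\begin{equation}\label{eq.chi}
\chi_\pm(\xi)=\frac\xi d\Big[2\delta^2(d-1)\nu_\pm+(1-4\delta^2)(t-2+\xi)\Big].
\end{equation}
We have $\delta^2(d-1)=t-1-t\delta^2$ and
\[
(t-2)(1-\delta)(1+2\delta)-2\delta(t-1-t\delta^2)=(1-2\delta^2)\big(t(1-\delta)-2\big).
\]
Substituting these into (\ref{eq.chi}) yields
\begin{equation}\label{eq.chip}
\chi_+(\xi)=\frac{(1-4\delta^2)\,\xi}{d}\Big[\xi+\frac{1-2\delta^2}{1+\delta-2\delta^2}\big(t(1-\delta)-2\big)\Big].
\end{equation}

So far we have used only $\tau<1/3$. Now assume that $t(1-\delta)\ge2-1/s$. The integer $ts$ then exceeds $2s-1$, so $t\ge2$ and $d>3(t-1)>t$. Thus the second half has more than $ts$ coordinates. By adding blocks of length one, every union of at most $ts$ blocks of $\I_d$ can be enlarged to a union of exactly $ts$ blocks. Such a union corresponds to a point of the line with $\xi\in\{0,1/s,2/s,\dots,1\}$.

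At these points $\chi_-(\xi)\ge0$, by (\ref{eq.chi}) and $t\ge2$. The fraction inside the bracket in (\ref{eq.chip}) lies in $(0,1)$, so the bracket is at least $\xi-1/s$. Hence $\chi_+(\xi)\ge0$ at these points as well. All the relevant principal submatrices of $G_{a,b}$ therefore have their eigenvalues in $[1-\delta,1+\delta]$, and $\gamma(s,t,d)\le\delta$.
\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{the.3}.}
The upper bound is (\ref{eq.up}). For the limit, let $s\ge2$ and let $G$ be a $\Gamma$-invariant minimizer of (\ref{eq.gamma}) with $D=d$. Compress $G$ to the space $U$ of vectors that are constant on each of the $2s$ long blocks, using the normalized indicators of these blocks as a basis. By invariance, an entry of the compression depends only on whether its two blocks are equal, distinct in the same half, or in different halves. The compression is thus a linear combination of $I$, $f_1f_1^\top+f_2f_2^\top$ and $f_1f_2^\top+f_2f_1^\top$. It is positive semidefinite and annihilates $f_1-f_2$. So on $U$ it has the form (\ref{eq.G}), with some $a_s,b_s\ge0$.

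Testing $G$ on $f_1$, and on the difference of the indicators of two long blocks in the first half, gives $a_s,b_s\le1+\gamma(s,t,d)\le2$. Next let $1\le i,j\le s$ with $i+dj\le ts$. Any $i$ long blocks of the first half and $j$ long blocks of the second half together form $i+dj$ blocks of $\I_d$. Testing $G$ on the span of the indicators of these two sets gives
\[
\|H_{a_s,b_s}(i/s,j/s)-I\|\le\gamma(s,t,d).
\]
Pass to a subsequence along which $\gamma(s,t,d)$ tends to its lower limit and $(a_s,b_s)\to(a,b)$. For $(\alpha,\beta)\in\mathcal P$ with $\alpha,\beta>0$, choose $i=\lfloor\alpha s\rfloor$ and $j=\lfloor\beta s\rfloor$. In the limit,
\[
\|H_{a,b}(\alpha,\beta)-I\|\le\liminf_{s\to\infty}\gamma(s,t,d).
\]
By continuity this holds on all of $\mathcal P$. Together with (\ref{eq.up}) and Lemma \ref{lem.4}, it proves the limit formula.

Now let $\tau<1$. By the limit formula and Theorem \ref{the.2}, $\Psi\ge\Theta$, with equality if $\tau\ge1/3$ or $t(1-\Theta)\ge2$. Conversely, suppose that $\tau<1/3$ and $\Psi=\Theta=:\delta$. Let $(a,b)$ attain (\ref{eq.Psi}). The eigenvalues $\lambda_1,\lambda_2$ of $H_{a,b}(1,\tau)$ lie in $[1-\delta,1+\delta]$, so
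\[
1-\delta^2\le\frac{4\lambda_1\lambda_2}{(\lambda_1+\lambda_2)^2}=\frac{4ab(1-\tau)}{\big(a(1-\tau)+b(1+\tau)\big)^2}\le\frac1{1+\tau}=1-\delta^2 .
\]
Equality in the first inequality forces $\{\lambda_1,\lambda_2\}=\{1-\delta,1+\delta\}$, so the trace is $2$. Equality in the second forces $a(1-\tau)=b(1+\tau)$. Hence $(a,b)$ is given by (\ref{eq.ab}), and (\ref{eq.chip}) applies. If $t(1-\delta)<2$, then $\chi_+(\xi)<0$ for small $\xi>0$. The point $(1-\xi,\tau+\xi/d)$ lies in $\mathcal P$, and $H_{a,b}$ has an eigenvalue above $1+\delta$ there. This contradiction shows that $t(1-\delta)\ge2$.

Finally, let $t\ge2$. On $\mathcal P$,
\[
\|H_{1,1}(\alpha,\beta)-I\|^2=\alpha\beta\le\alpha(t-\alpha)/d\le\tau .
\]
With (\ref{eq.proj}) this gives (\ref{eq.sand}).
\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{the.4}.}
By Lemma \ref{lem.4}, both sides equal $\gamma(s,t,D)$ with $D=1+\lceil(d-1)/d_0\rceil$. If $d=d_0+1$, then $D=2$, and Theorem \ref{the.2}(a) gives $\delta^*(s,2,2)=\Theta(1/2)=3/5$.
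\qed

\medskip
\noindent\textbf{Proof of Theorem \ref{the.5}.}
Evaluating the left side of (\ref{eq.w}) at $\sqrt d$ shows that
\begin{equation}\label{eq.edge}
w_*\le\sqrt d\iff t(2+p\kappa)\ge2+2\kappa,\qquad\mbox{and}\qquad F_{\tau,p}(\sqrt d)=\frac t{1+\kappa}.
\end{equation}
Equality holds on one side of the equivalence exactly when it holds on the other, and $d$ need not be an integer here. By Lemma \ref{lem.1},
\begin{equation}\label{eq.psi}
\psi(t,p,d)=\frac{c_p}{2-c_p},\qquad c_p=\min_{0<w\le\sqrt d}F_{\tau,p}(w)<1 .
\end{equation}

\emph{Sufficiency.} Only the case $t(2+p\kappa)<2+2\kappa$ is new. Since $t\ge2$, there is $q\in(p,1)$ with $t(2+q\kappa)=2+2\kappa$. We raise the exponent from $p$ to $q$, as in \cite{GN}. The inequality $\|h_{S^c}\|_{2,p}^p\le\kappa\|h_S\|_{2,p}^p$ from (\ref{eq.cone2}) remains true when $S$ is replaced by the set of the $s$ largest blocks of $h$. If $r$ is the least norm among these blocks, then
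\[
\|h_{S^c}\|_{2,q}^q\le r^{q-p}\|h_{S^c}\|_{2,p}^p\le\kappa r^{q-p}\|h_S\|_{2,p}^p\le\kappa\|h_S\|_{2,q}^q .
\]
Apply Lemma \ref{lem.3} with exponent $q$ and $\omega=\kappa^{2/(2-q)}\ge d$. By (\ref{eq.edge}) with $(q,\omega)$ in place of $(p,d)$, the minimizer is $w_*=\sqrt\omega$ and the minimum is $t/(1+\kappa)$. So the lemma holds with $\varphi=t/(2+2\kappa-t)$. The rest of the proof of Theorem \ref{the.1} is unchanged.

\emph{Necessity.} We use a scaled projection with one-dimensional kernel, as in \cite{DG,CZ}. Let $w$ attain $c_p$, and let $m$ be the largest integer with $mw^p<sd$. Let $h$ consist of $s$ blocks $(1,\dots,1)$, indexed by $S$, followed by $m$ blocks $(w,0,\dots,0)$, all of length $d$. Since $w^2\le d$, the fraction of $\|h\|_2^2$ carried by any $ts$ blocks is at most
\[
\theta_s=\frac{sd+(t-1)sw^2}{sd+mw^2},
\]
and $\theta_s\to F_{\tau,p}(w)=c_p$ as $s\to\infty$. For large $s$, choose $\Phi$ with
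\[
\Phi^\top\Phi=\frac2{2-\theta_s}\Big(I-\frac{hh^\top}{\|h\|_2^2}\Big).
\]
Then $\delta_{ts|\I}\le\theta_s/(2-\theta_s)$, which tends to $\psi(t,p,d)$. The vectors $x=h_S$ and $z=-h_{S^c}$ satisfy $\Phi z=\Phi x$ and $\|z\|_p^p=mw^p<sd=\|x\|_p^p$.

\emph{Uniqueness of the exponent.} Let $t<d+1$, so that $d\ge2$, and let $p\ne p_*$. Suppose first that $\tau\ge1/3$. Then $F_{\tau,p}(1)=(1+\tau)/2$, and $F_{\tau,p}'(1)\ne0$ by (\ref{eq.w}). Since $1$ is an interior point of $(0,\sqrt d]$, we get $c_p<(1+\tau)/2$.

Suppose next that $\tau<1/3$, so that $p<1$. Let $w_1$ be the minimizer of $F_{\tau,1}$. By (\ref{eq.p1}), $w_1>1$. Also $\tau w_1^2<1\le\tau d$, so $w_1<\sqrt d$. Hence $c_p\le F_{\tau,p}(w_1)<F_{\tau,1}(w_1)$. In both cases (\ref{eq.psi}) gives $\psi(t,p,d)<\Theta(\tau)$.
\qed

\section{Conclusion}
\label{sec.6}

We have studied what the block RIP guarantees when the partition is hidden from the decoder. For $1/3\le\tau<1$, and for $\tau<1/3$ under the condition of Theorem \ref{the.2}(b), ordinary $l_p$ minimization with the exponent $p_*$ is optimal among all blind decoders, and it is stable under noise. For all $t>1$ and all $d$, the threshold for large $s$ is the value of a convex problem in two variables. A lower bound $d_0<d$ on the block lengths only replaces $d$ by $1+\lceil(d-1)/d_0\rceil$.

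The results for $p_*<1$ concern global minimizers. Where the threshold exceeds $\Theta(\tau)$, as can happen in Theorems \ref{the.3} and \ref{the.4}, the optimal decoder we give is an exhaustive search. We do not know whether the threshold can be reached in polynomial time in these cases.

\end{document}
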